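\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bR}{\boldsymbol R}
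\newcommand{\bT}{\boldsymbol T}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\hB}{\widehat{\boldsymbol B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\fn}{\mathfrak n}

\title{Minimax Regret for Learning Volterra Propagator Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of an agent who repeatedly liquidates a position while learning a price impact kernel $G(t,s)$ that need not be of convolution type. The kernel is nonnegative definite, is bounded by a multiple of $(t-s)^{-\alpha}$ with $0\le\alpha<1/2$, and has smoothness $\beta\in(0,1]$, measured in operator norm. The minimax regret over $N$ episodes is of exact order $N^\gamma$, where
\[
\gamma=\min\Big\{\frac{1+\beta}{1+2\beta},\ \frac{\alpha+3\beta}{\alpha+4\beta},\ \frac56\Big\}.
\]
The upper bound allows a trading signal and any square-integrable martingale noise. The lower bound is proved for Brownian noise and no signal. In particular, the exponent $3/4$, obtained by Neuman and Zhang for regular convolution kernels, is attainable and optimal for bounded Volterra kernels of any smoothness $0<\beta\le1/2$. If nonnegative definiteness is relaxed by a small fixed amount, the exponent becomes $(1+\beta)/(1+2\beta)$, which tends to one as $\beta\to0$. We also find the minimax rate for estimating the trading cost operator from trades of bounded size. The lower bounds concern the Volterra class and not its convolution subclass.
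\end{abstract}

\begin{description}
\item[Mathematics Subject Classification:] 62C20, 62G05, 62L05, 91G80, 93E35
\item[JEL Classification:] C14, C61, G11
\item[Keywords:] optimal liquidation, Volterra propagators, price manipulation, minimax regret, lower bounds, adaptive exploration
\end{description}

\section{Introduction}

A large order moves the price against the trader who submits it, and the displacement fades only gradually. A propagator model describes this through a kernel $G(t,s)$, which records how much of the impact of a trade at time $s$ remains at time $t$. An agent who sells at rate $u$ receives the price
\begin{equation}\label{eq:price}
S_t=P_t-\lambda u_t-\int_0^tG(t,s)u_s\,ds,
\end{equation}
where $P$ is the unaffected price and $\lambda>0$ measures temporary impact. In the classical models $G$ depends only on the lag $t-s$ \cite{BGPW,Gat}. Liquidity varies over the trading day, however, and this leads to kernels that depend on $t$ and $s$ separately \cite{FSU}. Abi Jaber and Neuman \cite{AJN} solved the liquidation problem for such Volterra kernels. Their main structural hypothesis is that $G$ is nonnegative definite, so that the agent cannot profit from her own transient impact.

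In practice $\lambda$ and $G$ have to be learned from prices. Neuman and Zhang \cite{NZ} studied this problem for convolution kernels, in a setting where the liquidation is repeated over $N$ episodes. Up to logarithmic factors, they estimate an $H^1$ kernel at the rate $n^{-1/6}$ from $n$ exploratory episodes and obtain regret $N^{3/4}$. For a kernel with a singularity $t^{-\alpha}$ their regret is $N^{(3-2\alpha)/(4-4\alpha)}$, which approaches linear growth as $\alpha\to1/2$. They prove no lower bound on the regret. Non-convolution propagators were estimated from offline data by Neuman, Stockinger and Zhang \cite{NSZ}, on a fixed time grid and with bounds that depend on its size. See \cite{HNT} for a multi-asset development of that method and \cite{PVR} for online learning of a parametric impact model. We know of no earlier regret bound, upper or lower, for non-parametric Volterra propagators in continuous time.

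Our aim is to find out how far the guarantees of \cite{NZ} extend when the convolution structure is removed and the smoothness is weakened. We consider kernels with a singularity of order $\alpha\in[0,1/2)$ and smoothness $\beta\in(0,1]$ (Definition \ref{def:class}). Theorems \ref{thm:reg-up} and \ref{thm:reg-low} give matching upper and lower bounds on the regret, with no logarithmic gap. The upper bound holds for general signals and martingale noise, and the lower bound for Brownian noise without a signal. For nonnegative definite kernels the regret is of order $N^\gamma$, with
\begin{equation}\label{eq:regimes}
\gamma=\begin{cases}
5/6,&\beta\le\alpha/2,\\
(\alpha+3\beta)/(\alpha+4\beta),&\alpha/2\le\beta\le(1-\alpha)/2,\\
(1+\beta)/(1+2\beta),&\beta\ge(1-\alpha)/2.
\end{cases}
\end{equation}
For bounded kernels the exponent is thus exactly $3/4$ for all $0<\beta\le1/2$, and for singular kernels it never exceeds $5/6$. Both facts rely on exact nonnegative definiteness. If a small negative part is tolerated, as it is for the estimated models in \cite{NZ}, the last line of \eqref{eq:regimes} applies for every $\beta$. At $\beta=1/2-\alpha$, which is the $L^2$ smoothness of the power law kernel, that line gives precisely the exponent $(3-2\alpha)/(4-4\alpha)$ of \cite{NZ}.

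The source of the difficulty is that trading costs depend on the operator $\bG+\bG^*$, while prices reveal only $\bG u$. The two halves of the proof address this as follows.

\medskip\noindent
\textbf{Learning rough kernels:}
Boull\'e, Halikias, Otto and Townsend \cite{BHOT} showed that an operator can be learned without access to its adjoint by querying a fixed basis adapted to its smoothness. A noisy version of this idea gives the last line of \eqref{eq:regimes}. In the other two regimes the agent first searches for the few directions in which transient impact is significant. Three facts make this possible. Nonnegative definiteness lets her search one time scale at a time. Martingale noise decreases at fine scales exactly as fast as the response to a random trade does. Finally, causality and nonnegative definiteness together limit the number of significant directions. The search is a noisy form of the randomised range finder \cite{HMT}. Adaptivity is necessary: for sufficiently rough kernels, no exploration schedule fixed in advance attains the optimal estimation rate (Theorem \ref{thm:est-low}).

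\medskip\noindent
\textbf{Lower bounds:}
We perturb the kernel so that early trades affect late prices through one unknown linear functional. A whole price path then carries a single noisy number about the perturbation. A strategy with small regret gathers little of this information, which is the mechanism behind the finite-dimensional bounds of Shamir \cite{Sha} and of Simchowitz and Foster \cite{SF}. The new task is to hide as many unknown signs as possible in a kernel that stays nonnegative definite and obeys a pointwise bound. We do this with orthonormal functions built from polynomials over a finite field, adapting a construction of DeVore \cite{DeV}. One construction covers all three regimes in \eqref{eq:regimes}.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} contains the model, the algorithms and the main results. Section \ref{sec:gap} bounds the performance gap, Section \ref{sec:est} analyses the estimator, and Section \ref{sec:regret} derives the upper bound on the regret. The lower bounds are proved in Section \ref{sec:low}. Four lemmas are deferred to Sections \ref{sec:aux1} and \ref{sec:aux2}.

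\section{Problem formulation and main results}\label{sec:main}

We take the time horizon to be $[0,1]$ and write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1],\mathbb R)$. The orthogonal projection onto a subspace $X$ is $\Pi_X$, and $f\otimes g$ is the operator $h\mapsto\ip gh f$. Let $V_j$ be the space of functions that are constant on the dyadic intervals of length $2^{-j}$. Set $E_j=\Pi_{V_j}$ and $W_j=V_{j+1}\ominus V_j$. The space $W_j$ is spanned by $2^j$ orthonormal Haar functions, each of modulus $2^{j/2}$ on one of these intervals and zero elsewhere.

\subsection{Episodic learning with a Volterra propagator}

\paragraph{The liquidation problem.}
We use the framework of \cite{NZ} with a more general kernel. The unaffected price is $P=A+M$. The signal $A$ is a c\`adl\`ag finite-variation process with $\E[\sup_tA_t^2]<\infty$. The noise $M$ is a c\`adl\`ag martingale, independent of $A$, with $\E[M_0]=0$ and $\E[M_1^2]\le\sigma^2$. Let $\mathcal A$ be the Hilbert space of processes $u$ that are progressively measurable for the filtration of $A$ and satisfy $\|u\|_{\mathcal A}^2:=\E\|u\|^2<\infty$.

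A model is a pair $\theta=(\lambda,G)$, where $G:[0,1]^2\to\mathbb R$ is measurable and $G(t,s)=0$ for $s\ge t$. We write $\bG$ for the integral operator with kernel $G$. Fix an initial inventory $q>0$ and penalties $\phi,\varrho\ge0$. With $S$ as in \eqref{eq:price} and $Q_t=q-\int_0^tu_s\,ds$, the agent maximises
\begin{equation}\label{eq:J}
J^\theta(u)=\E\Big[\int_0^1S_tu_t\,dt+Q_1P_1-\phi\int_0^1Q_t^2\,dt-\varrho Q_1^2\Big],\qquad u\in\mathcal A.
\end{equation}
The model enters \eqref{eq:J} only through the \emph{cost operator}
\[
\bB^\theta=\lambda\,\id+\tfrac12(\bG+\bG^*).
\]

\begin{definition}[Class of models]\label{def:class}
Let $\alpha\in[0,1/2)$, $\beta\in(0,1]$, $L>1$ and $\eps\in[0,1/(2L)]$. Put
\begin{equation}\label{eq:norm}
\|G\|_{\alpha,\beta}=\max\Big\{\operatorname*{ess\,sup}_{s<t}\,(t-s)^\alpha|G(t,s)|,\ \ \sup_{j\ge0}2^{j\beta}\|\bG-E_j\bG E_j\|_\op\Big\}.
\end{equation}
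The class $\Xi_\eps=\Xi_\eps(\alpha,\beta,L)$ consists of all $(\lambda,G)$ such that $L^{-1}\le\lambda\le L$, $\|G\|_{\alpha,\beta}\le L$ and
\[
\ip f{\bG f}\ge-\eps\|f\|^2\quad\text{for all }f\in L^2.
\]
\end{definition}

Thus $\Xi_0$ is a class of nonnegative definite kernels. The operator $E_j\bG E_j$ is obtained by averaging $G$ over the dyadic squares of side $2^{-j}$. By the Schur test, every $\theta\in\Xi_\eps$ satisfies
\begin{equation}\label{eq:bounds}
\|\bG\|_\op\le2L,\qquad(2L)^{-1}\id\preceq\bB^\theta\preceq3L\,\id.
\end{equation}
Hence $J^\theta$ has a unique maximiser $u^\theta$ (see Section \ref{sec:gap}).

\begin{remark}\label{rem:examples}
Let $g\in H^1([0,1])$ and $\alpha=0$, or let $g$ be $H^1$ away from zero with $|g'(t)|\le Ct^{-\alpha-1}$ near zero and $\alpha>0$. This covers the kernels of \cite{NZ}. Extended by zero, $g$ satisfies $\|g(\cdot+h)-g\|_{L^1(\mathbb R)}\le C|h|^{1-\alpha}$. The Schur test then shows that $g(t-s)\one_{\{s<t\}}$ has finite norm \eqref{eq:norm} for every $\beta\le1-\alpha$. Multiplying this kernel by $\ell(t)\ell(s)$, for a $\beta$-H\"older liquidity profile $\ell$, keeps the norm finite and preserves nonnegative definiteness.
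\end{remark}

\paragraph{The learning problem.}
Let $(A^m,M^m)_{m\ge1}$ be independent copies of $(A,M)$. The agent knows $q,\phi,\varrho,L$ and the law of $A$, but not $\theta$. Before episode $m$ she selects a strategy $u^m\in\mathcal A$, using her earlier observations and independent randomisation, and runs it on the signal $A^m$. She observes $A^m$ and the price path $S^m$, and therefore the \emph{response}
\begin{equation}\label{eq:Y}
Y^m=A^m-S^m=\lambda u^m+\bG u^m-M^m.
\end{equation}
As in \cite{NZ}, prices are used to update the strategy only between episodes. The regret is
\[
R(N)=\sum_{m=1}^N\big(J^\theta(u^\theta)-J^\theta(u^m)\big),
\]
where $J^\theta(u^m)$ is computed conditionally on the information available before episode $m$. We write $\P_\theta$ and $\E_\theta$ when the true model is $\theta$.

All our rates are expressed through the exponents
\begin{equation}\label{eq:exponents}
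\nu=\begin{cases}\min\{1,\ \alpha+2\beta,\ 4\beta\},&\eps=0,\\ 1,&\eps>0,\end{cases}
\qquad\kappa=\frac{\beta}{\nu+\beta},\qquad\gamma=\frac1{1+\kappa}=\frac{\nu+\beta}{\nu+2\beta}.
\end{equation}
For $\eps=0$ this agrees with \eqref{eq:regimes}. Informally, on a grid of $K$ time steps only $K^\nu$ directions matter.

\subsection{An adaptive estimator and its convergence rate}

To \emph{probe $v$ with $r$ repetitions} means to trade at the rate $v\in L^2$ in $r$ new episodes and to record the average of the responses \eqref{eq:Y}.

Let $X\ne\{0\}$ be a finite-dimensional subspace of $L^2$ and let $m,r\in\mathbb N$. The subroutine $\mathsf{Sketch}(X,m,r)$ draws independent vectors $\xi_1,\dots,\xi_{3m}\in X$ whose coordinates in an orthonormal basis of $X$ are independent uniform signs. It probes each unit vector $\xi_i/\sqrt{\dim X}$ with $r$ repetitions, obtains the average response $\bar Y_i$, and returns
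\[
\operatorname{span}\{\xi_i,\ \Pi_X\bar Y_i:\ 1\le i\le3m\}\subset X.
\]
This subspace has dimension at most $6m$ and costs $3mr$ episodes.

\begin{algo}[Estimation of the cost operator]\label{alg:est}
The inputs are integers $1\le\ell\le k$ and an accuracy $\delta\in(0,1]$. Set $d=2^\ell$, $r_0=\lceil1/(d\delta^2)\rceil$ and $r_1=\lceil d/\delta\rceil$. If $\ell=k$, put $U=V_k$ and go to Step 3.
\begin{enumerate}
\item \emph{Search each scale.} For $\ell\le j<k$ let $W_j'=\mathsf{Sketch}(W_j,k^2d,r_0)$. Put $X=\bigoplus_{j=\ell}^{k-1}W_j'$.
\item \emph{Compress.} Let $X'=\mathsf{Sketch}(X,d,k^3r_0)$ and put $U=V_\ell\oplus X'$.
\item \emph{Measure.} Take an orthonormal basis $(e_i)_{i\ge1}$ of $U$ and a unit vector $e_0\in W_k$. Probe each $e_i$, $i\ge0$, with $r_1$ repetitions to obtain $\bar Y_i$. Return
\[
\hB=\tfrac12(\bF+\bF^*)+\hat\lambda(\id-\Pi_U),\quad\text{where}\quad\bF=\sum_{i\ge1}(\Pi_U\bar Y_i)\otimes e_i,\quad\hat\lambda=\ip{e_0}{\bar Y_0}.
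\]
\end{enumerate}
\end{algo}

The following theorem is proved in Section \ref{sec:est} by choosing the inputs of Algorithm \ref{alg:est}.

\begin{theorem}\label{thm:est-up}
For each $n\in\mathbb N$ there is a self-adjoint estimator $\hB_n$, based on at most $n$ episodes with $\|u^m\|=1$, such that
\begin{equation}\label{eq:est-up}
\sup_{\theta\in\Xi_\eps}\E_\theta\|\hB_n-\bB^\theta\|_\op^2\le Cn^{-\kappa},
\end{equation}
where $C$ depends only on $\alpha,\beta,L,\sigma$. If $\eps=0$, an estimator that uses neither $\alpha$ nor $\beta$ satisfies \eqref{eq:est-up} with $1/5$ in place of $\kappa$. If $\eps=\alpha=0$, an estimator that does not use $\beta$ satisfies it with $1/3$ in place of $\kappa$.
\end{theorem}

Our lower bounds are local and hold even when $\lambda$ is known. They are proved in the following setting.

\begin{assumption}\label{ass:low}
$A\equiv0$, the process $M/\sigma$ is a standard Brownian motion with $\sigma>0$, and $\phi+\varrho>0$. A model $\theta^\circ=(\lambda,G^\circ)\in\Xi_0$ with $\|G^\circ\|_{\alpha,\beta}<L$ and a radius $\zeta>0$ are fixed, and
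\[
\mathcal N=\{(\lambda,G)\in\Xi_\eps:\ \|G-G^\circ\|_{\alpha,\beta}\le\zeta\}.
\]
\end{assumption}

For example, if $G^\circ$ is the power law $(t-s)^{-\alpha}$ and $L$ is large enough, every kernel in $\mathcal N$ differs from $G^\circ$ by a relative error of at most $\zeta$ almost everywhere.

\begin{theorem}\label{thm:est-low}
Under Assumption \ref{ass:low} there is $c>0$ such that the following holds for all large $n$. Let $\hB$ be any estimator based on $n$ episodes with $\sum_{m\le n}\|u^m\|^2\le n$.
\begin{enumerate}[(1)]
\item There is $\theta\in\mathcal N$ with $\P_\theta\big(\|\hB-\bB^\theta\|_\op^2\ge cn^{-\kappa}\big)\ge1/6$.
\item If $u^1,\dots,u^n$ are chosen, possibly at random, before any price is observed, then (1) also holds with $2\beta/(1+2\beta)$ in place of $\kappa$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:low}. Note that $2\beta/(1+2\beta)<\kappa$ exactly when $\nu<1/2$. For bounded nonnegative definite kernels with $\beta<1/4$, exploration fixed in advance is therefore polynomially worse than Algorithm \ref{alg:est}.

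\subsection{A phased algorithm and the minimax regret}

Let $\bB$ be a bounded self-adjoint operator. If $\bB\succeq(4L)^{-1}\id$, let $\mathsf{Greedy}(\bB)$ be the maximiser of \eqref{eq:J} with $\bB$ in place of $\bB^\theta$. Otherwise put $\mathsf{Greedy}(\bB)=0$. Following \cite{NZ,STZ}, we alternate exploration and exploitation.

\begin{algo}[Phased learning]\label{alg:reg}
Cycle $i=1,2,\dots$ consists of $2^i$ episodes. It begins by computing $\hB_{n_i}$ from new episodes, where $n_i=\lceil2^{i\gamma}\rceil$. Its remaining episodes use $\mathsf{Greedy}(\hB_{n_i})$.
\end{algo}

\begin{theorem}\label{thm:reg-up}
There is a constant $C$, independent of $N$, $\eta$ and $\theta\in\Xi_\eps$, with the following properties.
\begin{enumerate}[(1)]
\item Algorithm \ref{alg:reg} satisfies $\E_\theta[R(N)]\le CN^\gamma$ for all $N\in\mathbb N$.
\item If $\eps=0$, an algorithm that uses neither $\alpha$ nor $\beta$ satisfies $\E_\theta[R(N)]\le CN^{5/6}$. If $\eps=\alpha=0$, an algorithm that does not use $\beta$ satisfies $\E_\theta[R(N)]\le CN^{3/4}$.
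\item For each $\eta\in(0,1)$, a variant of Algorithm \ref{alg:reg} satisfies, with probability at least $1-\eta$,
\[
R(N)\le CN^\gamma\big(\log(\eta^{-1})+\log N\big)\quad\text{for all }N\ge2.
\]
\end{enumerate}
\end{theorem}

The next theorem shows that the exponent $\gamma$ cannot be lowered, even by an algorithm that knows $N$, $\theta^\circ$ and $\zeta$.

\begin{theorem}\label{thm:reg-low}
Under Assumption \ref{ass:low} there is $c>0$ such that, for all large $N$ and every learning algorithm, some $\theta\in\mathcal N$ satisfies
\[
\P_\theta\big(R(N)\ge cN^\gamma\big)\ge1/6.
\]
\end{theorem}

Theorems \ref{thm:reg-up} and \ref{thm:reg-low} are proved in Sections \ref{sec:regret} and \ref{sec:low}. Since $R(N)\ge0$, they identify the minimax regret.

\begin{corollary}\label{cor:main}
Under Assumption \ref{ass:low}, the infimum over all algorithms of $\sup_{\theta\in\Xi_\eps}\E_\theta[R(N)]$ is of exact order $N^\gamma$ as $N\to\infty$. In particular:
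\begin{enumerate}[(1)]
\item If $\eps=\alpha=0$ and $\beta\le1/2$, then $\gamma=3/4$.
\item If $\eps=0$ and $\beta\le\alpha/2$, then $\gamma=5/6$.
\item If $\beta=1/2-\alpha$, then
\[
\gamma=\frac{3-2\alpha}{4-4\alpha}\quad\text{for }\eps>0,\qquad\gamma=\min\Big\{\frac{3-4\alpha}{4-6\alpha},\ \frac56\Big\}\quad\text{for }\eps=0.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:compare}
In case (1), and in case (3) with $\eps>0$, the regret exponents are those of \cite{NZ}. So are the estimation rates $n^{-\kappa/2}$, namely $n^{-1/6}$ and $n^{-(1-2\alpha)/(2(3-2\alpha))}$, although we measure the error of $\bB^\theta$ in operator norm rather than that of $G$ in $L^2$. The value $\beta=1/2-\alpha$ is the smoothness of $(t-s)^{-\alpha}\one_{\{s<t\}}$ when the operator norm in \eqref{eq:norm} is replaced by the $L^2([0,1]^2)$ norm. For $\eps>0$ and $\beta\le1/2$ our theorems remain true after this replacement; see the end of Section \ref{sec:aux2}.
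\end{remark}

\begin{remark}
By Remark \ref{rem:examples}, Theorem \ref{thm:reg-up} applies to the convolution kernels of \cite{NZ} with $\beta=1-\alpha$. It lowers their regret exponent to $(2-\alpha)/(3-2\alpha)$, which is $2/3$ for regular kernels. We do not claim that this is optimal for an agent who knows that the kernel is a convolution. We also leave open whether the second term in \eqref{eq:norm} can be dropped altogether when $\eps=0$.
\end{remark}

\section{The performance gap in operator norm}\label{sec:gap}

From now on $C$ and $c$ denote positive constants that may change from line to line. They depend only on the fixed data of the problem, and not on $\theta$, on the number of episodes, or on $k,\ell,\delta$.

Let $(\boldsymbol If)(t)=\int_0^tf(s)\,ds$, and set
\[
\bR=\phi\,\boldsymbol I^*\boldsymbol I+\varrho\,(1\otimes1),\qquad b(t)=q\big(\varrho+\phi(1-t)\big).
\]
Expanding \eqref{eq:J} shows that, up to an additive constant independent of $u$ and $\theta$,
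\begin{equation}\label{eq:quadratic}
J^\theta(u)=\E\big[\ip{P-P_1+2b}u-\ip u{(\bB^\theta+\bR)u}\big].
\end{equation}
Suppose that $\bB\succeq(4L)^{-1}\id$ is bounded and self-adjoint. As $\bR\succeq0$, the form $\E\ip u{(\bB+\bR)v}$ is an equivalent inner product on $\mathcal A$. By the Riesz representation theorem, the maximiser $u=\mathsf{Greedy}(\bB)$ exists and is the unique solution of
\begin{equation}\label{eq:foc}
\E\ip v{(\bB+\bR)u}=\tfrac12\E\ip{P-P_1+2b}v\quad\text{for all }v\in\mathcal A.
\end{equation}

The following is an operator-norm version of the performance gap bound in \cite{NZ}.

\begin{proposition}\label{prop:gap}
For all $\theta\in\Xi_\eps$ and $u\in\mathcal A$ we have $\|u^\theta\|_{\mathcal A}\le C$ and
\begin{equation}\label{eq:gap}
(2L)^{-1}\|u-u^\theta\|_{\mathcal A}^2\le J^\theta(u^\theta)-J^\theta(u)\le C\|u-u^\theta\|_{\mathcal A}^2.
\end{equation}
Moreover, for every bounded self-adjoint $\bB$,
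\begin{equation}\label{eq:stable}
\|\mathsf{Greedy}(\bB)-u^\theta\|_{\mathcal A}\le C\|\bB-\bB^\theta\|_\op.
\end{equation}
\end{proposition}

\begin{proof}
Taking $\bB=\bB^\theta$ and $v=u^\theta$ in \eqref{eq:foc} bounds $\|u^\theta\|_{\mathcal A}$. By \eqref{eq:quadratic} and \eqref{eq:foc}, the middle term of \eqref{eq:gap} equals $\E\ip{u-u^\theta}{(\bB^\theta+\bR)(u-u^\theta)}$. So \eqref{eq:gap} follows from \eqref{eq:bounds}.

Put $v=\mathsf{Greedy}(\bB)-u^\theta$. If $\bB\succeq(4L)^{-1}\id$, subtracting the two first-order conditions gives
\[
(4L)^{-1}\|v\|_{\mathcal A}^2\le\E\ip v{(\bB+\bR)v}=\E\ip v{(\bB^\theta-\bB)u^\theta},
\]
which implies \eqref{eq:stable}. Otherwise $v=-u^\theta$, and $\|\bB-\bB^\theta\|_\op\ge(4L)^{-1}$ by \eqref{eq:bounds}, so \eqref{eq:stable} holds again.
\end{proof}

\section{Analysis of the estimator}\label{sec:est}

This section proves Theorem \ref{thm:est-up}. We write $K=2^k$. The only properties of the noise that we use are $\E[M_t]=0$ and
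\begin{equation}\label{eq:noise}
\E\|M\|^2\le\sigma^2,\qquad\E\|(\id-E_j)M\|^2\le\sigma^22^{-j}.
\end{equation}
To see the second bound, approximate $M$ on each dyadic interval by its value at the left endpoint. The mean squared error is at most $2^{-j}\sum_i\E[(M_{(i+1)2^{-j}}-M_{i2^{-j}})^2]\le2^{-j}\sigma^2$.

For an operator $\Gamma$ on a finite-dimensional space, with singular values $s_i$, define
\[
\fn_\Gamma(x)=\sum_i\frac{s_i^2}{s_i^2+x^2},\qquad x>0.
\]
This is a smoothed count of the singular values above $x$. The next two lemmas are proved in Section \ref{sec:aux1}.

\begin{lemma}\label{lem:dim}
Let $\theta\in\Xi_0$, let $X$ be a subspace of $V_k$, and let $\Gamma=\Pi_X\bG\Pi_X$, acting on $X$. Then $\fn_\Gamma(x)\le C\min\{K^\alpha/x,\ 1/x^2\}$ for all $x>0$.
\end{lemma}

\begin{lemma}\label{lem:range}
Let $\Gamma$ be an operator on a finite-dimensional Euclidean space. Let $\xi_1,\dots,\xi_{3m}$ be independent vectors of independent uniform signs, and let $z_1,\dots,z_{3m}$ be i.i.d.\ centred vectors, independent of the $\xi_i$. Suppose that for some $\tau>0$,
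\[
\fn_\Gamma(x)\le m\tau/x\quad\text{for all }x\ge\tau,\qquad\E\|z_1\|^2\le m\tau^2.
\]
If $Z$ is the orthogonal complement of $\operatorname{span}\{\Gamma\xi_i+z_i:i\le3m\}$, then $\E\|\Pi_Z\Gamma\|_\op\le C\tau$ for an absolute constant $C$.
\end{lemma}

\begin{proposition}\label{prop:est}
Algorithm \ref{alg:est} uses at most
\begin{equation}\label{eq:cost}
6k^3(d+\delta^{-2})\one_{\{\ell<k\}}+16d^2/\delta
\end{equation}
episodes. Suppose that either $\ell=k$, or else $\eps=0$ and
\begin{equation}\label{eq:dcond}
d\ge\min\{K^\alpha/\delta,\ \delta^{-2}\}.
\end{equation}
Then $\E_\theta\|\hB-\bB^\theta\|_\op^2\le C(\delta+K^{-2\beta})$ for all $\theta\in\Xi_\eps$.
\end{proposition}

\begin{proof}
Steps 1 and 2 each use at most $3k^3dr_0\le3k^3(d+\delta^{-2})$ episodes. Since $\dim U\le7d$, Step 3 uses at most $(7d+1)r_1\le16d^2/\delta$. This gives \eqref{eq:cost}.

\emph{The search leaves little impact outside $U$.} Suppose that $\ell<k$, so that $\eps=0$. For a subspace $Z$ define
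\[
\mu(Z)=\sup\{\ip v{\bG v}:\ v\in Z,\ \|v\|\le1\}.
\]
Nonnegative definiteness makes $v\mapsto\ip v{\bG v}^{1/2}$ a seminorm. The triangle and Cauchy--Schwarz inequalities therefore give, for mutually orthogonal subspaces,
\begin{equation}\label{eq:subadd}
\mu(Z_1\oplus\dots\oplus Z_h)\le\mu(Z_1)+\dots+\mu(Z_h).
\end{equation}

Consider a call $\mathsf{Sketch}(X,m,r)$ with $X\subset V_k\ominus V_j$, and let $X'$ be its output. With $\Gamma=\Pi_X\bG\Pi_X$, the space $X'$ contains the vectors
\[
\sqrt{\dim X}\,\Pi_X\bar Y_i-\lambda\xi_i=\Gamma\xi_i+z_i,\qquad z_i=-\sqrt{\dim X}\,\Pi_X\bar M_i,
\]
where $\bar M_i$ is an average of $r$ copies of $M$. Hence $X\ominus X'$ lies in the space $Z$ of Lemma \ref{lem:range}, and $\mu(X\ominus X')\le\|\Pi_Z\Gamma\|_\op$. By Lemma \ref{lem:dim}, \eqref{eq:dcond} and \eqref{eq:noise},
\begin{equation}\label{eq:inputs}
\fn_\Gamma(x)\le Cd\max\Big\{\frac\delta x,\frac{\delta^2}{x^2}\Big\},\qquad\E\|z_1\|^2\le\frac{\sigma^22^{-j}\dim X}r.
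\end{equation}

In Step 1 the input space is $W_j$, of dimension $2^j$, and $m=k^2d$. By \eqref{eq:inputs}, $\fn_\Gamma(x)\le Cm(\delta/k)/x$ for $x\ge\delta/k$, and $\E\|z_1\|^2\le\sigma^2d\delta^2=m(\sigma\delta/k)^2$. Lemma \ref{lem:range} with $\tau=C\delta/k$ yields $\E[\mu(W_j\ominus W_j')]\le C\delta/k$.

In Step 2 we condition on the outcome of Step 1. Now $X\subset V_k\ominus V_\ell$, $\dim X\le6k^3d$ and $m=d$. By \eqref{eq:inputs}, $\fn_\Gamma(x)\le Cm\delta/x$ for $x\ge\delta$, and $\E\|z_1\|^2\le6\sigma^2/r_0\le6m\sigma^2\delta^2$. Lemma \ref{lem:range} with $\tau=C\delta$ yields $\E[\mu(X\ominus X')]\le C\delta$.

The space $V_k\ominus U$ is the orthogonal sum of $X\ominus X'$ and the spaces $W_j\ominus W_j'$, $\ell\le j<k$. By \eqref{eq:subadd},
\begin{equation}\label{eq:mu}
\E[\mu(V_k\ominus U)]\le C\delta.
\end{equation}

\emph{The approximation error.} Let $\bH=\bG+\bG^*$ and $\bH_k=E_k\bH E_k$. By Definition \ref{def:class}, $\|\bH-\bH_k\|_\op\le2LK^{-\beta}$. If $\ell=k$, then $\Pi_U\bH\Pi_U=\bH_k$. If $\ell<k$, put $Z=V_k\ominus U$. Then
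\[
\bH_k-\Pi_U\bH\Pi_U=\Pi_Z\bH_k+\Pi_U\bH_k\Pi_Z,
\]
and, because $\bH_k\succeq0$,
\[
\|\bH_k\Pi_Z\|_\op^2\le\|\bH_k\|_\op\|\Pi_Z\bH_k\Pi_Z\|_\op\le8L\,\mu(Z).
\]
Using \eqref{eq:mu}, we obtain in both cases
\begin{equation}\label{eq:bias}
\E\|\bH-\Pi_U\bH\Pi_U\|_\op^2\le C(\delta+K^{-2\beta}).
\end{equation}

\emph{The measurement error.} Let $\boldsymbol D=\bF-\Pi_U(\lambda\,\id+\bG)\Pi_U$. By \eqref{eq:Y} and \eqref{eq:noise}, its Hilbert--Schmidt norm satisfies $\E\|\boldsymbol D\|_\HS^2\le7d\sigma^2/r_1\le7\sigma^2\delta$. Since $E_ke_0=0$, we have $|\ip{e_0}{\bG e_0}|\le LK^{-\beta}$, and so $\E[(\hat\lambda-\lambda)^2]\le L^2K^{-2\beta}+\sigma^2\delta$. The result follows from these bounds, \eqref{eq:bias} and the identity
\[
\hB-\bB^\theta=\tfrac12(\boldsymbol D+\boldsymbol D^*)+(\hat\lambda-\lambda)(\id-\Pi_U)-\tfrac12(\bH-\Pi_U\bH\Pi_U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est-up}]
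For $k\ge1$ take $\ell=\lceil\nu k\rceil$ and $\delta=K^{-2\beta}$, so that $K^\nu\le d\le2K^\nu$. If $\nu=1$, then $\ell=k$. If $\nu<1$, then $\eps=0$ and $K^\nu=\min\{K^\alpha/\delta,\delta^{-2}\}$. In that case \eqref{eq:dcond} holds and $\delta^{-1}\le d\le2\delta^{-2}$. As $k^3\le C/\delta$, the first term in \eqref{eq:cost} is then at most $C\delta^{-3}\le Cd^2/\delta$.

In both cases the algorithm uses at most $CK^{2(\nu+\beta)}$ episodes, and its mean squared error is at most $CK^{-2\beta}$. Choosing the largest $k$ for which \eqref{eq:cost} is at most $n$ proves \eqref{eq:est-up}. For the finitely many $n$ that admit no such $k$, put $\hB_n=\id$.

For the last two assertions take $\ell\ge1$ and $k=\ell^2$. With $\delta=d^{-1/2}$, condition \eqref{eq:dcond} holds for every $\alpha$, and \eqref{eq:cost} is at most $C\delta^{-5}$. With $\delta=d^{-1}$, it holds for $\alpha=0$, and \eqref{eq:cost} is at most $C\delta^{-3}$. In either case $K^{-2\beta}=2^{-2\beta\ell^2}\le C\delta$. It remains to choose the largest $\ell$ for which \eqref{eq:cost} is at most $n$.
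\end{proof}

\section{Proof of Theorem \ref{thm:reg-up}}\label{sec:regret}

By Proposition \ref{prop:gap}, an exploration episode has regret at most $C$, and an episode that uses $\mathsf{Greedy}(\bB)$ has regret at most $C\|\bB-\bB^\theta\|_\op^2$. By Theorem \ref{thm:est-up}, the expected regret of cycle $i$ is therefore at most
\[
Cn_i+C2^in_i^{-\kappa}\le C2^{i\gamma},
\]
where we used $1-\gamma\kappa=\gamma$. The first $N$ episodes lie in cycles with $2^i\le2N$, and summing over these cycles proves (1). The same argument with the other two estimators of Theorem \ref{thm:est-up}, and with $(\kappa,\gamma)$ replaced by $(1/5,5/6)$ or $(1/3,3/4)$, proves (2).

For (3) we use the standard median device (see \cite{HS}). In cycle $i$ compute $h_i=\lceil8\log(2^i/\eta)\rceil$ independent copies of $\hB_{n_i}$, stopping if the cycle ends first. Select the copy that is the centre of the smallest closed operator-norm ball containing more than half of the copies, and exploit it for the rest of the cycle.

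By Markov's inequality, each copy lies within $x_i=Cn_i^{-\kappa/2}$ of $\bB^\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-h_i/8}\le\eta2^{-i}$. In that case the selected ball has radius at most $2x_i$ and contains one of these copies, so its centre is within $3x_i$ of $\bB^\theta$. Hence, with probability at least $1-\eta$, the regret of every cycle $i$ is at most $Ch_in_i+C2^ix_i^2\le Ch_i2^{i\gamma}$. Summing over the cycles gives (3).\qed

\section{Proofs of Theorems \ref{thm:est-low} and \ref{thm:reg-low}}\label{sec:low}

Assumption \ref{ass:low} is in force in this section. Since $A\equiv0$, each $u^m$ is an element of $L^2$ determined before episode $m$, and \eqref{eq:foc} becomes
\begin{equation}\label{eq:foc0}
(\bB^\theta+\bR)u^\theta=b.
\end{equation}
As $b\ne0$, the optimiser $u^\circ=u^{\theta^\circ}$ is nonzero. We can therefore fix $t_0\in\{2^{-1},2^{-2},\dots\}$ and a smooth function $\varphi$ with compact support in $(t_0,1)$ such that
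\[
\|\varphi\|=1,\qquad\ip\varphi{u^\circ}\ne0.
\]
For a large integer $k$ put $K=2^k$ and $\delta=K^{-2\beta}$. Let $p=\lceil2/\nu\rceil$. Let $\chi=1$ if $\eps=0$, and $\chi=0$ if $\eps>0$.

\begin{definition}\label{def:system}
An orthonormal system $\psi_1,\dots,\psi_d\in W_k$ is \emph{admissible} if its elements are supported in $[0,t_0]$ and, with $\Psi(t,s)=\sum_i\psi_i(t)\psi_i(s)$, we have almost everywhere
\begin{equation}\label{eq:adm}
\sqrt{\delta/d}\,\sum_{i=1}^d|\psi_i(s)|\le\frac p{t_0},\qquad\chi\,\delta\,|\Psi(t,s)|\le\frac p{t_0}|t-s|^{-\alpha}.
\end{equation}
\end{definition}

Given an admissible system, let $\Pi$ be the projection onto its span, so that $\Pi$ has kernel $\Psi$. For $\omega\in\{-1,1\}^d$ define $g_\omega=\sqrt{\delta/d}\,\sum_i\omega_i\psi_i$, which has norm $\sqrt\delta$. For $a>0$ set
\begin{equation}\label{eq:family}
\begin{aligned}
G_0(t,s)&=G^\circ(t,s)+a\,\varphi(t)\varphi(s)\one_{\{s<t\}},\\
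G_\omega(t,s)&=G_0(t,s)+a\,\varphi(t)g_\omega(s)+a\chi\delta\,\Psi(t,s)\one_{\{s<t\}}.
\end{aligned}
\end{equation}
The term $\varphi(t)g_\omega(s)$ vanishes for $s\ge t$ and carries the unknown signs. The other two perturbations do not depend on $\omega$ and serve to maintain nonnegative definiteness. The next two lemmas are proved in Section \ref{sec:aux2}.

\begin{lemma}\label{lem:system}
For all large $k$ there is an admissible system with $d\ge t_0K^\nu/4$.
\end{lemma}

\begin{lemma}\label{lem:class}
There is $a>0$ such that, for all large $k$, every admissible system and every $\omega$, the models $(\lambda,G_0)$ and $(\lambda,G_\omega)$ belong to $\mathcal N$.
\end{lemma}

Fix this $a$. We use the subscripts $0$ and $\omega$ for the cost operators, optimisers and laws of these models. Note that
\begin{equation}\label{eq:Bdiff}
\bB_\omega-\bB_0=\tfrac a2\big(\varphi\otimes g_\omega+g_\omega\otimes\varphi+\chi\delta\,\Pi\big),\qquad\Pi\varphi=0.
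\end{equation}
We first show that the optimal strategy trades little in the directions $\psi_i$, and yet encodes the signs.

\begin{lemma}\label{lem:opt}
There is $c_0\ne0$, independent of $k$, of the system and of $\omega$, such that
\[
\|\Pi u_\omega\|\le C\sqrt\delta,\qquad\|\Pi(u_\omega-u_0)-c_0g_\omega\|\le C\delta.
\]
\end{lemma}

\begin{proof}
If $\ip\varphi{u_0}$ were zero, $u_0$ would solve \eqref{eq:foc0} for $\theta^\circ$. This would give $u_0=u^\circ$, contrary to the choice of $\varphi$. Hence $c_0:=-a\ip\varphi{u_0}/(2\lambda)$ is nonzero.

Write $\bB_0+\bR=\lambda\,\id+\boldsymbol S$. The operator $\bR$ is bounded from $L^2$ to $H^1$, and $b\in H^1$. Since $\Pi E_k=0$, the Poincar\'e inequality $\|(\id-E_k)f\|\le K^{-1}\|f'\|$ and the bound $\|G_0\|_{\alpha,\beta}\le L$ give
\[
\|\Pi\boldsymbol S\|_\op+\|\Pi b\|\le CK^{-\beta}=C\sqrt\delta.
\]
Applying $\Pi$ to \eqref{eq:foc0} yields $\|\Pi u_0\|\le C\sqrt\delta$. By \eqref{eq:stable} and \eqref{eq:Bdiff}, $\|u_\omega-u_0\|\le C\sqrt\delta$. The first claim follows.

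Next, \eqref{eq:foc0} gives $(\bB_0+\bR)(u_\omega-u_0)=-(\bB_\omega-\bB_0)u_\omega$. Applying $\Pi$ and using \eqref{eq:Bdiff}, we find
\[
\lambda\big(\Pi(u_\omega-u_0)-c_0g_\omega\big)=-\Pi\boldsymbol S(u_\omega-u_0)-\tfrac a2\ip\varphi{u_\omega-u_0}g_\omega-\tfrac a2\chi\delta\,\Pi u_\omega.
\]
Each term on the right has norm at most $C\delta$.
\end{proof}

The following lemma shows that the signs cannot be recovered without substantial trading in the directions $\psi_i$. Its proof follows Assouad's method \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:info}
Let $c_1=\sigma^2/(16a^2\|\varphi'\|^2)$. Suppose that an algorithm satisfies
\begin{equation}\label{eq:budget}
\E_\omega\sum_{m=1}^N\|\Pi u^m\|^2\le c_1d^2/\delta\quad\text{for every }\omega.
\end{equation}
Let $h$ be any $L^2$-valued statistic of its first $N$ episodes. Then, for some $\omega$,
\[
\P_\omega\big(\|\Pi h-g_\omega\|\ge\sqrt\delta/2\big)\ge1/6.
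\]
\end{lemma}

\begin{proof}
By \eqref{eq:Y} and \eqref{eq:family}, the response $Y^m$ is the sum of a function of $u^m$ that does not depend on $\omega$ and the path $a\ip{g_\omega}{u^m}\varphi-M^m$. By the Cameron--Martin theorem, shifting $M$ by $f\in H^1$ with $f(0)=0$ produces the relative entropy $\|f'\|^2/(2\sigma^2)$.

Let $\omega^i$ be $\omega$ with the $i$th sign reversed, and regard $\P_\omega$ as the law of the agent's randomisation and first $N$ observations. The chain rule for relative entropy gives
\[
\mathrm{KL}(\P_\omega,\P_{\omega^i})=\frac{2a^2\|\varphi'\|^2}{\sigma^2}\,\frac\delta d\ \E_\omega\sum_{m=1}^N\ip{\psi_i}{u^m}^2.
\]
By \eqref{eq:budget}, the average of these quantities over $i$ is at most $1/8$. By the Pinsker and Jensen inequalities, the average of the total variation distances $\mathrm{TV}(\P_\omega,\P_{\omega^i})$ is at most $1/4$.

Let $\hat\omega_i\in\{-1,1\}$ be the sign of $\ip{\psi_i}h$, with ties broken in favour of $1$. Under $\P_\omega$ and $\P_{\omega^i}$, the two probabilities that $\hat\omega_i$ is wrong sum to at least $1-\mathrm{TV}(\P_\omega,\P_{\omega^i})$. For uniformly distributed $\omega$, the expected fraction of wrong signs is thus at least $3/8$. This fraction is at most one, so it is at least $1/4$ with probability at least $1/6$. Each wrong sign contributes at least $\delta/d$ to $\|\Pi h-g_\omega\|^2$, and the claim follows.
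\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est-low}]
Put $h=\frac2a(\hB-\bB_0)\varphi$. By \eqref{eq:Bdiff}, $\Pi h-g_\omega=\frac2a\Pi(\hB-\bB_\omega)\varphi$. Whenever \eqref{eq:budget} holds with $N=n$, Lemma \ref{lem:info} therefore provides an $\omega$ with
\begin{equation}\label{eq:est-low}
\P_\omega\big(\|\hB-\bB_\omega\|_\op^2\ge a^2\delta/16\big)\ge1/6.
\end{equation}

For (1), take the system of Lemma \ref{lem:system}. Then \eqref{eq:budget} holds as soon as $K^{2\nu+2\beta}\ge16n/(c_1t_0^2)$. The least such $k$ gives $\delta\ge cn^{-\kappa}$.

For (2), apply a normalised Hadamard matrix to the $t_0K$ Haar functions of $W_k$ that are supported in $[0,t_0]$. This produces $t_0K$ orthonormal functions of modulus $t_0^{-1/2}$ on $[0,t_0]$. Each of them is an admissible system with $d=1$. The law of $(u^m)_{m\le n}$ does not depend on the model, so by Bessel's inequality one of these functions, say $\psi_1$, satisfies $\E\sum_m\ip{\psi_1}{u^m}^2\le n/(t_0K)$. For this system \eqref{eq:budget} holds as soon as $K^{1+2\beta}\ge n/(c_1t_0)$. The least such $k$ gives $\delta\ge cn^{-2\beta/(1+2\beta)}$ in \eqref{eq:est-low}.
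\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg-low}]
Take the system of Lemma \ref{lem:system}, with $k$ to be chosen below. Let $c_2=\min\{1,c_0^2/(32L)\}$ and consider, under the model $\omega$, the event
\[
\mathcal E_\omega=\{R(N)<c_2N\delta\}.
\]
On this event, \eqref{eq:gap} and Lemma \ref{lem:opt} give
\begin{equation}\label{eq:small}
\sum_{m=1}^N\|u^m-u_\omega\|^2\le2Lc_2N\delta,\qquad\sum_{m=1}^N\|\Pi u^m\|^2\le C_1N\delta,
\end{equation}
where $C_1$ does not depend on $k$, $N$ or $\omega$.

Modify the algorithm so that it trades zero from the first episode $m$ at which $\sum_{i\le m}\|\Pi u^i\|^2$ would exceed $C_1N\delta$. When driven by the same noise and randomisation, the two algorithms agree on $\mathcal E_\omega$ for the first $N$ episodes. Let $k$ be the least integer with
\begin{equation}\label{eq:kchoice}
K^{2\nu+4\beta}\ge16C_1N/(c_1t_0^2).
\end{equation}
Then $C_1N\delta\le c_1d^2/\delta$, so the modified algorithm satisfies \eqref{eq:budget}.

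Let $\bar u$ be the average of its first $N$ strategies, and put $h=(\bar u-u_0)/c_0$. On $\mathcal E_\omega$, Jensen's inequality, \eqref{eq:small} and Lemma \ref{lem:opt} give, for large $N$,
\[
\|\Pi h-g_\omega\|\le\frac{\|\bar u-u_\omega\|+C\delta}{|c_0|}\le\frac{\sqrt\delta}4+\frac{C\delta}{|c_0|}<\frac{\sqrt\delta}2.
\]
By Lemma \ref{lem:info}, there is an $\omega$ for which $\mathcal E_\omega$ fails with probability at least $1/6$. The corresponding model lies in $\mathcal N$ by Lemma \ref{lem:class}. Finally, the minimality of $k$ in \eqref{eq:kchoice} gives $N\delta\ge cN^{1-\beta/(\nu+2\beta)}=cN^\gamma$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:dim} and \ref{lem:range}}\label{sec:aux1}

The first proof is a finite-dimensional form of a classical determinant argument for Volterra operators with a nonnegative Hermitian component; see \cite{GK}.

\begin{proof}[Proof of Lemma \ref{lem:dim}]
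Compression to a subspace does not increase any singular value, so we may assume that $X=V_k$. First,
\[
\fn_\Gamma(x)\le x^{-2}\|\bG\|_\HS^2\le x^{-2}L^2/(1-2\alpha).
\]
Next, in the basis of normalised indicators of the $K$ dyadic intervals, $\Gamma$ is lower triangular. Its diagonal entries $K\iint_{I\times I}G$ lie in $[0,2LK^{\alpha-1}]$, so $\operatorname{tr}\Gamma\le2LK^\alpha$. Since $\Gamma+\Gamma^*\succeq0$,
\[
\id+x^{-2}\Gamma^*\Gamma\preceq(\id+\Gamma/x)^*(\id+\Gamma/x).
\]
Using $y/(1+y)\le\log(1+y)\le y$ for $y\ge0$, we conclude that
\[
\fn_\Gamma(x)\le\log\det(\id+x^{-2}\Gamma^*\Gamma)\le2\log\det(\id+\Gamma/x)=2\sum_i\log(1+\Gamma_{ii}/x)\le\frac{4LK^\alpha}x.\qedhere
\]
\end{proof}

The second proof uses the method behind low $M^*$ and small-ball estimates \cite{PTJ,Men}. It needs only second moments of the noise.

\begin{proof}[Proof of Lemma \ref{lem:range}]
Write $y_i=\Gamma\xi_i+z_i$ and fix $x\ge\tau$. Let $\mathcal S=\{v:\|v\|\le1,\ \|\Gamma^*v\|\le x\}$ and
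\[
F=\sup_{v\in\mathcal S}\Big(\E|\ip{y_1}v|-\frac1m\sum_{i=1}^m|\ip{y_i}v|\Big)\ge0.
\]
Let $\epsilon_i$ be new independent uniform signs. We use symmetrisation, followed by the contraction inequality $\E\sup_{t\in\mathcal T}\sum_i\epsilon_i|t_i|\le\E\sup_{t\in\mathcal T}\sum_i\epsilon_it_i$ for bounded $\mathcal T\subset\mathbb R^m$ \cite[Chapter 4]{LT}. They give
\[
\E[F]\le2\,\E\sup_{v\in\mathcal S}\ip{\Gamma\bar\xi+\bar z}v,\qquad\bar\xi=\frac1m\sum_{i=1}^m\epsilon_i\xi_i,\quad\bar z=\frac1m\sum_{i=1}^m\epsilon_iz_i.
\]
Let $\Lambda=x^2\id+\Gamma\Gamma^*$. Every $v\in\mathcal S$ satisfies $\ip v{\Lambda v}\le2x^2$, and hence $\ip{\Gamma\bar\xi}v\le\sqrt2\,x\|\Lambda^{-1/2}\Gamma\bar\xi\|$. Moreover,
\[
\E\|\Lambda^{-1/2}\Gamma\bar\xi\|^2=\fn_\Gamma(x)/m\le\tau/x,\qquad\E\|\bar z\|^2\le\tau^2\le\tau x.
\]
It follows that $\E[F]\le2(\sqrt2+1)\sqrt{\tau x}$. By Markov's inequality,
\begin{equation}\label{eq:F}
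\P(F\ge x/\sqrt3)\le9\sqrt{\tau/x}.
\end{equation}

For each fixed $v$, Jensen's inequality in $z_1$ and Khintchine's inequality give
\[
\E|\ip{y_1}v|\ge\E|\ip{\xi_1}{\Gamma^*v}|\ge\|\Gamma^*v\|/\sqrt3.
\]
If $\|\Pi_Z\Gamma\|_\op\ge x$, there is $v\in Z$ with $\|v\|\le1$ and $\|\Gamma^*v\|=x$. This $v$ is orthogonal to all the $y_i$, so $F\ge x/\sqrt3$. The same holds for the two copies of $F$ formed from the second and third blocks of $m$ samples. The three copies are independent, so \eqref{eq:F} yields
\[
\P(\|\Pi_Z\Gamma\|_\op\ge x)\le9^3(\tau/x)^{3/2}\quad\text{for all }x\ge\tau.
\]
Integrating in $x$ completes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:system} and \ref{lem:class}}\label{sec:aux2}

In the construction below the supports are graphs of polynomials, as in \cite{DeV}. Orthogonality comes from inserting Hadamard signs, as is done for the frames in \cite{FMT}.

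\begin{proof}[Proof of Lemma \ref{lem:system}]
If $\eps>0$, then $\chi=0$ and $\nu=1$. Take the $d=t_0K$ Haar functions of $W_k$ that are supported in $[0,t_0]$. The first expression in \eqref{eq:adm} is then at most $\sqrt{\delta/t_0}$, as required.

Let $\eps=0$. Let $w$ be the largest power of two with $w^2\le t_0K^\nu$, and put $d=w^2\ge t_0K^\nu/4$. The three inequalities $\nu\le1$, $\nu\le\alpha+2\beta$ and $\nu\le4\beta$ imply, respectively,
\begin{equation}\label{eq:three}
t_0K/w^2\in\mathbb N,\qquad\delta w^2\le K^\alpha,\qquad\delta w\le1.
\end{equation}
Let $\mathbb F$ be the field with $w$ elements. Let $(\mathsf H_{zx})_{z,x\in\mathbb F}$ be a Hadamard matrix, that is, a matrix of signs with orthogonal rows and orthogonal columns. One exists because $w$ is a power of two.

There are $w^p$ polynomials over $\mathbb F$ of degree at most $p$ with zero constant term. Since $p\ge2/\nu$, we have $w^{p+2}\ge cK^{1+\nu}\ge K$ for large $k$. We may therefore choose $t_0K/w^2$ of these polynomials. Let $\mathcal P$ be the set of $t_0K/w$ polynomials obtained by adding all possible constants to the chosen ones. For every $(x,y)\in\mathbb F^2$, exactly $t_0K/w^2$ elements $f\in\mathcal P$ satisfy $f(x)=y$.

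Label the $t_0K$ Haar functions of $W_k$ supported in $[0,t_0]$ as $h_{f,z}$, with $(f,z)\in\mathcal P\times\mathbb F$, and let $I_{f,z}$ be their supporting intervals. Define
\[
\psi_{x,y}=\sqrt{\frac w{t_0K}}\sum_{f\in\mathcal P:\,f(x)=y}\ \sum_{z\in\mathbb F}\mathsf H_{zx}\,h_{f,z},\qquad(x,y)\in\mathbb F^2.
\]
The double sum has $t_0K/w$ terms, so $\|\psi_{x,y}\|=1$. Two of these functions with the same $x$ have disjoint supports. Two with $x\ne x'$ are orthogonal, because $\sum_z\mathsf H_{zx}\mathsf H_{zx'}=0$. We thus have $d$ orthonormal functions.

At a point $s\in I_{f,z}$, the only nonzero functions are the $w$ functions $\psi_{x,f(x)}$, and each has modulus $\sqrt{w/t_0}$. By \eqref{eq:three},
\[
\sqrt{\delta/d}\,\sum_{x,y}|\psi_{x,y}(s)|=\sqrt{\delta w/t_0}\le t_0^{-1/2},
\]
which proves the first condition in \eqref{eq:adm}. For $s\in I_{f,z}$ and $t\in I_{f',z'}$,
\[
\delta|\Psi(t,s)|=\frac{\delta w}{t_0}\,\Big|\sum_{x:\,f(x)=f'(x)}\mathsf H_{zx}\mathsf H_{z'x}\Big|.
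\]
If $f\ne f'$, the sum has at most $p$ terms, so the right-hand side is at most $p/t_0$. If $f=f'$ and $z\ne z'$, the sum vanishes. If $(f,z)=(f',z')$, then $|t-s|\le1/K$, and the right-hand side equals $\delta w^2/t_0\le K^\alpha/t_0\le|t-s|^{-\alpha}/t_0$. This proves the second condition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
\emph{Definiteness.} For $f\in L^2$ we have $\ip f{(\bG_0-\bG^\circ)f}=\frac a2\ip\varphi f^2\ge0$, and
\[
\ip f{(\bG_\omega-\bG^\circ)f}=\tfrac a2\big(\ip{\varphi+g_\omega}f^2+\chi\delta\|\Pi f\|^2-\ip{g_\omega}f^2\big).
\]
Since $\ip{g_\omega}f^2\le\delta\|\Pi f\|^2$, this is nonnegative when $\eps=0$. When $\eps>0$ it is at least $-\frac12a\delta\|f\|^2$, and $\frac12a\delta\le\eps$ for large $k$.

\emph{Size.} It remains to bound the norms \eqref{eq:norm} of the three kernels
\[
\Delta_1=\varphi(t)\varphi(s)\one_{\{s<t\}},\qquad\Delta_2=\varphi(t)g_\omega(s),\qquad\Delta_3=\chi\delta\,\Psi(t,s)\one_{\{s<t\}}
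\]
by a constant $C_0$ that does not depend on $k$, on the system or on $\omega$. Any $a>0$ with $3C_0a\le\min\{\zeta,L-\|G^\circ\|_{\alpha,\beta}\}$ then has the required property. The pointwise bounds follow from \eqref{eq:adm}, so we consider the second term in \eqref{eq:norm}.

The operator with kernel $\Delta_1$ and its adjoint are bounded from $L^2$ to $H^1$. By the Poincar\'e inequality,
\[
\|\boldsymbol\Delta_1-E_j\boldsymbol\Delta_1E_j\|_\op\le\|(\id-E_j)\boldsymbol\Delta_1\|_\op+\|(\id-E_j)\boldsymbol\Delta_1^*\|_\op\le C2^{-j}.
\]
Since $g_\omega\in V_{k+1}$ and $\|g_\omega\|=2^{-k\beta}$,
\begin{equation}\label{eq:D2}
\|\boldsymbol\Delta_2-E_j\boldsymbol\Delta_2E_j\|_\HS\le\|\varphi-E_j\varphi\|+\|g_\omega-E_jg_\omega\|\le C2^{-j}+2^{-k\beta}\one_{\{j\le k\}}\le C2^{-j\beta}.
\end{equation}

For $\Delta_3$, let $\bT$ be the operator with kernel $\Psi(t,s)\one_{\{s<t\}}$. Bessel's inequality in $W_k$ gives $\Psi(t,t)\le K$, and hence $|\Psi|\le K$. For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right halves. The set $\{(t,s):s<t\}$ is the disjoint union of the rectangles $I^+\times I^-$ with $|I|=2^{-i}$, $0\le i<k$, and of $K$ triangles inside the diagonal squares of side $1/K$.

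For each $i$, the rectangles contribute an orthogonal direct sum of blocks of $\Pi$, which has norm at most one. The triangles contribute an operator of norm at most one, because $|\Psi|\le K$. Thus $\|\bT\|_\op\le k+1$, and for $j\le k$,
\[
\delta\|\bT-E_j\bT E_j\|_\op\le2(k+1)2^{-2k\beta}\le C2^{-j\beta}.
\]
For $j>k$, the function $\Psi$ is constant on the dyadic squares of side $2^{-j}$. The kernel of $\bT-E_j\bT E_j$ is then supported on the diagonal squares and bounded by $K$. Therefore
\[
\delta\|\bT-E_j\bT E_j\|_\op\le\delta K2^{-j}\le\delta(K2^{-j})^\beta\le2^{-j\beta}.\qedhere
\]
\end{proof}

Finally we justify the last assertion of Remark \ref{rem:compare}. Replacing the operator norm in \eqref{eq:norm} by the Hilbert--Schmidt norm shrinks the class, so the upper bounds persist. For the lower bounds only Lemma \ref{lem:class} has to be checked. When $\eps>0$ we have $\Delta_3=0$, and \eqref{eq:D2} is already a Hilbert--Schmidt bound. The kernel $\Delta_1$ is bounded, and is uniformly Lipschitz on the off-diagonal dyadic squares. The diagonal squares have total area $2^{-j}$. Hence $\|\boldsymbol\Delta_1-E_j\boldsymbol\Delta_1E_j\|_\HS\le C2^{-j/2}$, which suffices for $\beta\le1/2$.

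\begin{thebibliography}{99}

\bibitem{AJN} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447, 2022.

\bibitem{BGPW} J.-P.~Bouchaud, Y.~Gefen, M.~Potters and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quantitative Finance}, 4:176--190, 2004.

\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E.~Otto and A.~Townsend. Operator learning without the adjoint. arXiv:2401.17739, 2024.

\bibitem{DeV} R.~A.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23:918--925, 2007.

\bibitem{FMT} M.~Fickus, D.~G.~Mixon and J.~C.~Tremain. Steiner equiangular tight frames. \emph{Linear Algebra and its Applications}, 436:1014--1027, 2012.

\bibitem{FSU} A.~Fruth, T.~Sch\"oneborn and M.~Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. \emph{Mathematical Finance}, 24:651--695, 2014.

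\bibitem{Gat} J.~Gatheral. No-dynamic-arbitrage and market impact. \emph{Quantitative Finance}, 10:749--759, 2010.

\bibitem{GK} I.~C.~Gohberg and M.~G.~Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53:217--288, 2011.

\bibitem{HNT} N.~Hey, E.~Neuman and S.~Tuschmann. Nonparametric estimation of self- and cross-impact. arXiv:2510.06879, 2025.

\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17(18):1--40, 2016.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3), Article 21, 2015.

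\bibitem{NSZ} E.~Neuman, W.~Stockinger and Y.~Zhang. An offline learning approach to propagator models. arXiv:2309.02994, 2023.

\bibitem{NZ} E.~Neuman and Y.~Zhang. Statistical learning with sublinear regret of propagator models. arXiv:2301.05157, 2023.

\bibitem{PTJ} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the American Mathematical Society}, 97:637--642, 1986.

\bibitem{PVR} B.~Park and B.~Van Roy. Adaptive execution: exploration and learning of price impact. arXiv:1207.6423, 2012.

\bibitem{Sha} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{Conference on Learning Theory}, 2013.

\bibitem{SF} M.~Simchowitz and D.~J.~Foster. Naive exploration is optimal for online LQR. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{STZ} L.~Szpruch, T.~Treetanthiploet and Y.~Zhang. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.

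\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
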